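# Distribution-free Leave-one-out Bounds for Laplace Kernel Interpolation

Claude

*Autonomous unpublished manuscript*

**Abstract**

We prove leave-one-out bounds for kernel least squares that stay finite when the regularization is removed. For the Euclidean Laplace kernel and a class of related kernels, the squared weights with which one label enters the other leave-one-out predictions sum to at most 2, wherever the inputs lie. Consequently, if the regression function $p_*$ belongs to the reproducing kernel Hilbert space, then the minimum norm interpolant of $n$ i.i.d. noisy observations has expected squared error at most three times the Bayes error plus $2\|p_*\|^2/(n+1)$. This holds for every input distribution, dimension, bandwidth and sample size. Under the same assumption on $p_*$, leave-one-out cross-validation estimates the risk of the interpolant in a bounded Lipschitz loss with mean squared error $O(1/n)$. With other dimension-free constants, both results extend to the neural tangent kernels of ReLU networks with biases on the unit sphere. The risk bound fails for the Gaussian kernel and for every Matérn kernel smoother than the Laplace kernel.

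## 1 Introduction

Leave-one-out analysis gives generalization bounds for kernel methods that have small constants and need no regularity of the input distribution. The bounds of Zhang (2003) are the standard example. They rest on the stability provided by the penalty term, and they diverge as the penalty goes to zero.

Yet kernel methods often work without a penalty. Belkin et al. (2018) found that exact interpolation with the Laplace kernel predicts well even when many labels are wrong. As a model for the missing theory they pointed to the nearest neighbor rule, which also fits noisy data and has asymptotic error at most twice the Bayes error (Cover and Hart, 1967). Mallinar et al. (2022) called such a bounded loss of accuracy *tempered overfitting*. They predicted it for the Laplace kernel and the ReLU neural tangent kernel from a heuristic spectral calculation.

The difficulty is that kernel interpolation is not local averaging. Its weights have both signs, and they come from a Gram matrix that can be arbitrarily ill-conditioned. Rigorous analyses therefore restrict the input distribution or the eigenfunctions of the kernel.

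We show that for the Laplace kernel no such restriction is needed. Let $Q$ denote the squared error risk, and suppose the regression function $p_*$ lies in the reproducing kernel Hilbert space (RKHS). Then the minimum norm interpolant $\hat p$ of $n$ i.i.d. observations satisfies

$$E\,Q(\hat p)\le 3\,Q(p_*)+\frac{2\|p_*\|^2}{n+1}. \tag{1}$$

The inputs may have any distribution, even on an infinite dimensional Hilbert space, and the noise needs only a second moment. The proof bounds the total influence of a single label on all leave-one-out predictions. It uses one algebraic property of the normalized kernel $K$, namely that $2K-K^2$ is again a positive kernel.

Section 2 fixes notation and reviews earlier work. Section 3 proves the influence bound, together with a maximum principle for general convex losses. Section 4 derives expected generalization bounds, and Section 5 studies the accuracy of the leave-one-out estimate. Section 6 treats neural tangent kernels and smoother kernels. Section 7 concludes.

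## 2 Least squares without regularization and related works

Let $(x_1,y_1),\ldots,(x_n,y_n)$ be independent copies of a pair $(x,y)$ with $Ey^2<\infty$. Write

$$Q(p)=E(p(x)-y)^2,\qquad p_*(x)=E[y|x],\qquad \sigma^2(x)=\mathrm{Var}(y|x).$$

The Bayes error is $Q_*=Q(p_*)=E\sigma^2(x)$. Let $K$ be a measurable symmetric positive kernel with RKHS $H$ and norm $\|\cdot\|$. For $\rho>0$ we consider

$$\hat p=\arg\min_{p\in H}\left[\sum_{i=1}^n(p(x_i)-y_i)^2+\rho\|p\|^2\right]. \tag{2}$$

For $\rho=0$, we define $\hat p$ as the limit $\rho\downarrow0$. When $K$ is strictly positive definite this is the minimum norm interpolant, with labels averaged at repeated inputs.

Denote by $\hat p^{[i]}$ the solution with the $i$-th datum removed and $\rho$ unchanged. Let $Q(\rho,n)=E\,Q(\hat p)$. By exchangeability, $Q(\rho,n)$ equals the expected leave-one-out squared error on $n+1$ points.

For $K(x,x)\le1$, Zhang (2003) proved

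$$Q(\rho,n)\le\left(1+\frac1\rho\right)^2\inf_{p\in H}\left[Q(p)+\frac{\rho}{n+1}\|p\|^2\right]. \tag{3}$$

Kernel dependent refinements in terms of the effective dimension also degenerate as $\rho\to0$ (Zhang, 2005; Mourtada and Rosasco, 2022). For general kernels this is unavoidable, as Section 6.2 shows. Liang and Recht (2023) bound the errors of interpolation by the norm of the interpolant, which is informative when the labels are noiseless.

With noisy labels, Laplace kernel interpolation in fixed dimension is known to be inconsistent under regularity conditions on the input density (Rakhlin and Zhai, 2019; Haas et al., 2023). A constant multiple of $Q_*$ is therefore the most one can expect in general.

Upper bounds have been harder to obtain. The analyses of Mallinar et al. (2022), Zhou et al. (2024) and Medvedev et al. (2024) use risk formulas derived by treating the eigenfunctions as Gaussian variables. Barzilai and Shamir (2024) prove nearly tempered bounds under conditions on the eigenfunctions, with factors that still grow with $n$. Other rigorous results let the dimension grow with $n$ and require well-spread inputs (Liang and Rakhlin, 2020). We know of no earlier bound of the form (1) that is uniform over input distributions and dimensions.

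Distribution-free guarantees for the leave-one-out estimate itself go back to Rogers and Wagner (1978) and Devroye and Wagner (1979), who treated nearest neighbor rules. The corresponding guarantees for kernel methods require regularization (Bousquet and Elisseeff, 2002; Zhang, 2003). High dimensional results such as Rahnama Rad et al. (2020) make assumptions on the design.

The nearest neighbor proofs use the fact that a point can be the nearest neighbor of only boundedly many others. Our influence bound plays the same role, with a constant independent of the dimension. Its form was suggested by the weighted energy identities with which Mayboroda and Maz'ya (2014) estimate solutions of polyharmonic equations in arbitrary domains. Our proof uses only linear algebra.

## 3 Kernels of Laplace type and a leave-one-out influence bound

### 3.1 The kernel class

For kernels, $K^2$ denotes the pointwise square. For matrices, $\circ$ denotes the entrywise product and $\preceq$ the positive semi-definite order.

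**Definition 3.1** *A kernel $K$ is of Laplace type if it is strictly positive definite, $K(x,x)=1$ for all $x$, and $2K-K^2$ is positive semi-definite.*

The next proposition supplies examples. It is proved in Appendix A.

**Proposition 3.1** *Let $\nu$ be a probability measure on $(0,\infty)$ and $\phi(r)=\int e^{-sr}\nu(ds)$. On any real Hilbert space with norm $|\cdot|$, the kernel $\phi(|x-x'|)$ is of Laplace type.*

This covers the following kernels, with any bandwidth:

- the Laplace kernel $e^{-r}$, and more generally $\exp(-r^a)$ for $0<a\le1$;
- the kernels $(1+r^a)^{-b}$ for $0<a\le1$ and $b>0$;
- the Matérn kernels of smoothness $0<\gamma<1/2$, for which $\nu$ has density proportional to $(s^2-1)^{-\gamma-1/2}$ on $(1,\infty)$.

The Laplace kernel is the Matérn kernel of smoothness $1/2$. Distances are Euclidean throughout.

Following Zhang (2003), for inputs $X_n=(x_1,\ldots,x_n)$ and any function $p$, let $\|p(X_n)\|$ be the smallest norm of a function in $H$ that agrees with $p$ on $X_n$. If $p\in H$, then $\|p(X_n)\|\le\|p\|$.

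### 3.2 The influence of one label

For a positive definite matrix $A$, put

$$v_i=\frac1{(A^{-1})_{ii}}=\min\{c^TAc:c_i=1\}.$$

Let the subscript $-i$ denote deletion of the index $i$, and let $e_j$ be the $j$-th coordinate vector. Block inversion gives

$$A_{i,-i}A_{-i,-i}^{-1}e_j=-v_i(A^{-1})_{ij}\qquad(j\ne i). \tag{4}$$

All our bounds come from the following lemma, whose proof is in Appendix B.

**Lemma 3.1** *Let $A$ be positive definite.*

*(i) For every vector $c$, we have $\sum_iv_i^2c_i^2\le c^T(A\circ A)c$.*

*(ii) If $A_{jj}=1$ and $\alpha=A^{-1}e_j$, then*

$$\sum_{i\ne j}v_i^2\alpha_i^2\le2-\alpha^T(2A-A\circ A)\alpha.$$

The leave-one-out predictions of (2) are linear in the labels:

$$\hat p^{[i]}(x_i)=\sum_{j=1}^nW_{ij}y_j,\qquad W_{ii}=0.$$

Let $G$ be the Gram matrix of $X_n$. For $\rho>0$ and $A=G+\rho I$, equation (4) gives

$$I-W=\mathrm{diag}(v)A^{-1}. \tag{5}$$

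The vector $G_{-i,i}$ lies in the range of $G_{-i,-i}$, so $W$ is continuous at $\rho=0$. It therefore suffices to prove inequalities about $W$ for $\rho>0$.

**Theorem 3.1** *Let $K$ be of Laplace type. For all inputs $x_1,\ldots,x_n$, all $\rho\ge0$ and every $j$,*

$$\sum_{i=1}^nW_{ij}^2\le2. \tag{6}$$

*Moreover, for every function $p$,*

$$\sum_{i=1}^n\Big(p(x_i)-\sum_{j=1}^nW_{ij}p(x_j)\Big)^2\le(2+\rho)\|p(X_n)\|^2. \tag{7}$$

*Proof.* Let $\rho>0$, $A=G+\rho I$ and $M=2G-G\circ G\succeq0$. Since $G$ has unit diagonal,

$$A\circ A=G\circ G+(2\rho+\rho^2)I.$$

Let $\alpha=A^{-1}e_j$. Applying Lemma 3.1(ii) to $A/(1+\rho)$ and using (5), we obtain

$$\sum_iW_{ij}^2+\alpha^T(M+2\rho G+\rho^2I)\alpha\le2.$$

This proves (6). Since $M\preceq2G$, it also gives a bound needed in Section 6:

$$\alpha^TM\alpha\le\frac2{1+\rho}. \tag{8}$$

Next, $G\circ G\preceq2G$ implies $A\circ A\preceq(2+\rho)A$. By Lemma 3.1(i),

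$$\sum_iv_i^2c_i^2\le(2+\rho)\,c^TAc\qquad\text{for all }c. \tag{9}$$

Take $c=A^{-1}[p(x_i)]_i$. By (5), the left side of (9) is the left side of (7). The reproducing property gives

$$c^TAc=\sum_ic_ip(x_i)\le\|p(X_n)\|(c^TGc)^{1/2}\le\|p(X_n)\|(c^TAc)^{1/2}.$$

Hence $c^TAc\le\|p(X_n)\|^2$, and (7) follows. □

The constant in (6) is sharp. For the kernel $e^{-|x-x'|}$, the inputs $-\epsilon,0,\epsilon$ and $\rho=0$, the middle label has weight $e^{-\epsilon}$ in both other predictions.

The noise in a single prediction is governed by a row of $W$, whereas (6) bounds the columns. This is enough because the leave-one-out error sums over all rows.

### 3.3 A maximum principle for convex losses

Lemma 3.1 also applies with a different ridge at each point. This gives a result for general kernel learning machines.

**Theorem 3.2** *Let $K$ be of Laplace type. Suppose $q=\sum_{i=1}^n\tau_iK(x_i,\cdot)$ satisfies $\tau_iq(x_i)\le0$ for all $i\ne k$. Then*

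$$\sup_x|q(x)|\le\sqrt2\,|q(x_k)|.$$

*Proof.* Merge equal inputs, keeping the index $k$ for the group that contains $x_k$. Then discard each $i\ne k$ with $\tau_i=0$. These steps preserve the hypothesis.

Put $\lambda_i=-q(x_i)/\tau_i\ge0$ for $i\ne k$, put $\lambda_k=0$, and let $\Lambda=\mathrm{diag}(\lambda_i)$. Then

$$(G+\Lambda)\tau=q(x_k)e_k. \tag{10}$$

Fix a point $x_0$. If it equals some $x_i$ with $\lambda_i=0$, then $q(x_0)$ is $0$ or $q(x_k)$, and the bound holds.

Otherwise append $x_0$ with $\lambda_0=0$, and let $A=G+\Lambda$ be the enlarged matrix. It is positive definite because the inputs with $\lambda_i=0$ are distinct. We have $A_{kk}=1$ and

$$2A-A\circ A=2G-G\circ G-\Lambda^2\succeq-\Lambda^2.$$

With $\alpha=A^{-1}e_k$, Lemma 3.1(ii) gives

$$\sum_{i\ne k}(v_i^2-\lambda_i^2)\alpha_i^2\le2.$$

Every term is non-negative, since $A\succeq\Lambda$ implies $v_i\ge\lambda_i$. Thus $|v_0\alpha_0|\le\sqrt2$. Finally, (4) and (10) give $q(x_0)=-v_0\alpha_0q(x_k)$. □

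**Corollary 3.1** *Let $K$ be of Laplace type and let $f_1,\ldots,f_n:R\to R$ be convex. Let $\hat p$ minimize $\sum_if_i(p(x_i))+\frac12\|p\|^2$, and let $\hat p^{[k]}$ minimize the same objective without the $k$-th term. Then*

$$\sup_x|\hat p(x)-\hat p^{[k]}(x)|\le\sqrt2\,|\hat p(x_k)-\hat p^{[k]}(x_k)|.$$

*Proof.* The optimality condition gives $\hat p=\sum_i\hat\alpha_iK(x_i,\cdot)$ with $-\hat\alpha_i\in\partial f_i(\hat p(x_i))$, and likewise for $\hat p^{[k]}$. Subdifferentials are monotone, so $q=\hat p-\hat p^{[k]}$ satisfies the hypothesis of Theorem 3.2. □

Lemma 3.1 of Zhang (2003) bounds the same supremum by $|\hat\alpha_k|$. In interpolation, this coefficient tends to infinity when two inputs with different labels approach each other. The corollary bounds the change by $\sqrt2$ times the leave-one-out residual at $x_k$.

## 4 Leave-one-out analysis of the expected generalization error

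We now obtain the main result.

**Theorem 4.1** *Let $K$ be of Laplace type and $Ey^2<\infty$. For every $n\ge1$ and $\rho\ge0$,*

$$Q(\rho,n)\le3Q_*+\frac{2+\rho}{n+1}\,E\|p_*(X_{n+1})\|^2. \tag{11}$$

*In particular, (1) holds when $\rho=0$ and $p_*\in H$.*

*Proof.* Take $n+1$ observations and condition on their inputs. The variables $y_j-p_*(x_j)$ are then independent, with mean zero and variances $\sigma^2(x_j)$. Since $W_{ii}=0$,

$$\begin{aligned}
E\Big[\sum_i(y_i-\hat p^{[i]}(x_i))^2\,\Big|\,X_{n+1}\Big]
={}&\sum_j\sigma^2(x_j)\Big(1+\sum_iW_{ij}^2\Big)\\
&+\sum_i\Big(p_*(x_i)-\sum_jW_{ij}p_*(x_j)\Big)^2.
\end{aligned}$$

Apply (6) and (7), take expectations, and divide by $n+1$. □

The factor 3 cannot be replaced by a number below 2, for any $n$. To see this, take the Laplace kernel on the line, $\rho=0$, and labels that are independent random signs. Let $x=U^m$ with $U$ uniform on $[0,1]$. Between consecutive inputs $a<b$, the interpolant gives weight $\sinh(b-x)/\sinh(b-a)$ to the label at $a$. Outside the range of the inputs, it gives weight $e^{-r}$ to the nearest label, at distance $r$. As $m\to\infty$, the weight in question at the test point tends to one almost surely. Hence $\liminf_mQ(0,n)\ge2Q_*$.

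Because (11) involves only the interpolation norm, it is also useful for targets outside $H$. The following estimate is proved in Appendix C.

**Proposition 4.1** *Let $K$ be a Laplace kernel with fixed bandwidth on $R^d$. Let $p$ be bounded and uniformly Hölder continuous with exponent $\theta\in(1/2,1]$. Then $E\|p(X_n)\|^2=o(n)$ for every input distribution.*

**Corollary 4.1** *Let $K$ be a Laplace kernel with fixed bandwidth on $R^d$. Suppose $Ey^2<\infty$, and $p_*$ is bounded and uniformly Hölder continuous with exponent in $(1/2,1]$. Then for every input distribution,*

$$\limsup_{n\to\infty}Q(0,n)\le3Q_*.$$

The inputs here may lie on a manifold or a fractal, and may have atoms or heavy tails.

For binary labels one classifies by the sign of $\hat p$, as in the experiments of Belkin et al. (2018). This gives an inequality of Cover–Hart type.

**Corollary 4.2** *Let $K$ be of Laplace type, $y\in\{\pm1\}$ and $p_*\in H$. Let $L_*$ be the Bayes classification error. The minimum norm interpolant satisfies*

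$$P(y\hat p(x)\le0)\le12L_*+\frac{2\|p_*\|^2}{n+1}.$$

*Proof.* A classification error costs at least one in squared loss. Also $Q_*=E(1-p_*^2)\le2E(1-|p_*|)=4L_*$. Now apply (1). □

When $\rho>0$, a label that the fit largely ignores should have little influence. Let $S=G(G+\rho I)^{-1}$, and let $h_j=S_{jj}$ be the leverage of the $j$-th point. The next lemma is proved in Appendix D.

**Lemma 4.1** *If $K$ is of Laplace type and $\rho>0$, then $\sum_iW_{ij}^2\le11h_j$ for every $j$.*

Using this lemma in place of (6) in the proof of Theorem 4.1 gives a kernel dependent bound.

**Theorem 4.2** *Let $K$ be of Laplace type, $p_*\in H$ and $\sigma^2(x)\le\bar\sigma^2$ for all $x$. For every $\rho>0$,*

$$Q(\rho,n)-Q_*\le\frac{11\bar\sigma^2\,E\,\mathrm{tr}[G(G+\rho I)^{-1}]+(2+\rho)\|p_*\|^2}{n+1},$$

*where $G$ is the Gram matrix of $n+1$ independent inputs.*

For general bounded kernels, the corresponding variance term of Mourtada and Rosasco (2022) carries the factor $1+1/\rho$. For kernels of Laplace type, an absolute constant suffices along the whole regularization path.

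## 5 Accuracy of the leave-one-out estimate

Let $L(t,y)\in[0,1]$ be a loss that is $M_L$-Lipschitz in $t$. For $|y|\le1$, one example is a quarter of the squared error after clipping $t$ to $[-1,1]$. The predictor is still (2). Put

$$Q_L(p)=E\,L(p(x),y),\qquad Z_L=\frac1n\sum_{i=1}^nL(\hat p^{[i]}(x_i),y_i).$$

We compare $Z_L$ with the risk of the predictor trained on all the data. The theorem is stated with a general influence constant so that it also applies in Section 6.

**Theorem 5.1** *Fix $\rho\ge0$. Suppose $\sum_iW_{ij}^2\le B$ for every finite sequence of inputs and every $j$. Let $n\ge2$ and $\bar Q=\max(Q(\rho,n-1),Q(\rho,n))$. Then*

$$E(Z_L-Q_L(\hat p))^2\le\frac1{2n}+\frac{8B+32B(1+B)M_L^2\bar Q}{n-1}.$$

*Proof.* Let $\beta_m^2$ be the mean squared change of the loss at an independent test point when one of $m$ training points is removed. We first bound $\beta_m^2$.

Take $m+1$ observations, and let $r_i=y_i-\hat p^{[i]}(x_i)$. For a pair $i\ne j$, let $\hat p^{[i,j]}$ be the fit without both points, and let $s_i,s_j$ be its residuals at these points. Adding a datum with zero residual does not change the fit. By linearity,

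$$\Delta_{ij}:=\hat p^{[i]}(x_i)-\hat p^{[i,j]}(x_i)=W_{ij}s_j.$$

Thus $r_i=s_i-W_{ij}s_j$ and $r_j=s_j-W_{ji}s_i$. With $\kappa_{ij}=W_{ij}W_{ji}$, eliminating $s_i$ gives

$$(1-\kappa_{ij})\Delta_{ij}=W_{ij}r_j+\kappa_{ij}r_i.$$

The hypothesis implies $\sum_{i,j}|\kappa_{ij}|\le B(m+1)$ and $\sum_j\kappa_{ij}^2\le B^2$. So at most $2B(m+1)$ ordered pairs have $|\kappa_{ij}|>1/2$. Every other pair satisfies $\Delta_{ij}^2\le8(W_{ij}^2r_j^2+\kappa_{ij}^2r_i^2)$. Therefore

$$\sum_{i\ne j}\min(1,M_L^2\Delta_{ij}^2)\le2B(m+1)+8B(1+B)M_L^2\sum_ir_i^2.$$

Taking expectations and dividing by $m(m+1)$, we get

$$\beta_m^2\le\frac{2B+8B(1+B)M_L^2Q(\rho,m)}{m}. \tag{12}$$

The remaining step is the usual covariance calculation for stable rules (Rogers and Wagner, 1978; Kale et al., 2011). On a sample of size $n$, let

$$g_i=L(\hat p^{[i]}(x_i),y_i)-Q_L(\hat p^{[i]}),$$

and define $g_{ij}$ in the same way with $\hat p^{[i,j]}$ in place of $\hat p^{[i]}$. Both have mean zero over the $i$-th datum, and $g_{ij}$ does not depend on the $j$-th datum. Hence for $i\ne j$,

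$$Eg_ig_j=E(g_i-g_{ij})(g_j-g_{ji})\le\beta_{n-1}^2.$$

Also $Eg_i^2\le1/4$, and Jensen's inequality gives $E(Q_L(\hat p^{[i]})-Q_L(\hat p))^2\le\beta_n^2$. Since

$$Z_L-Q_L(\hat p)=\frac1n\sum_ig_i+\frac1n\sum_i\big(Q_L(\hat p^{[i]})-Q_L(\hat p)\big),$$

its second moment is at most $1/(2n)+2\beta_{n-1}^2+2\beta_n^2$. Now use (12). □

Taking $B=2$ and applying Theorem 4.1, we obtain the following.

**Corollary 5.1** *If $K$ is of Laplace type and $p_*\in H$, then for all $\rho\ge0$ and $n\ge2$,*

$$E(Z_L-Q_L(\hat p))^2\le\frac{17+192M_L^2\left[3Q_*+(2+\rho)\|p_*\|^2/n\right]}{n-1}.$$

Uniformly over $0\le\rho\le n$, this bound has the order $1/n$ that an independent test set of size $n$ would provide.

## 6 Leave-one-out analysis for other kernels

### 6.1 Neural tangent kernels

On the sphere, ReLU neural tangent kernels and the Laplace kernel have the same RKHS (Geifman et al., 2020; Chen and Xu, 2021). Equivalence of norms does not carry over the proof of (6), which depends on an exact cancellation. We use a quantitative comparison of Taylor coefficients instead.

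**Theorem 6.1** *Let $K(x,x')=\sum_{k\ge0}a_k(x\cdot x')^k$ on the unit sphere of a real Hilbert space. Suppose that all $a_k>0$ and that*

$$a_k=c_0k^{-3/2}+O(k^{-2})\qquad\text{for some }c_0>0. \tag{13}$$

*Then there is a constant $B$, depending only on the sequence $(a_k)$, such that $\sum_iW_{ij}^2\le B$ for all inputs, all $j$ and all $\rho\ge0$. Moreover, whenever $Ey^2<\infty$,*

$$Q(\rho,n)\le(1+B)Q_*+\frac{B(1+\rho)}{n+1}E\|p_*(X_{n+1})\|^2.$$

*Proof.* Write $u=x\cdot x'$. We compare $K$ with

$$K'=\frac1{1+\sqrt{1-u}}=\sum_ka_k'u^k,\qquad a_k'=\frac{C_k}{2\cdot4^k},$$

where $C_k$ is the $k$-th Catalan number. Since $\sqrt{1-u}=|x-x'|/\sqrt2$, this kernel is of Laplace type. The identities $\sum_{i=0}^kC_iC_{k-i}=C_{k+1}=\frac{4k+2}{k+2}C_k$ give

$$2K'-K'^2=\sum_km_ku^k,\qquad m_k=\frac{3a_k'}{k+2}.$$

By Stirling's formula, $a_k'=k^{-3/2}/(2\sqrt\pi)+O(k^{-5/2})$.

Multiplying $K$ and $\rho$ by the same constant leaves $W$ unchanged and alters only the constant in the conclusion. So we may assume $c_0=1/(2\sqrt\pi)$. By (13), there is then $b\ge1$ such that for all $k$,

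$$a_k'/b\le a_k\le ba_k',\qquad(a_k-a_k')^2\le b\,a_km_k. \tag{14}$$

Let $\rho>0$ and $A=G+\rho I$, and use primes for the quantities associated with $K'$. The matrices $U_k=[(x_i\cdot x_j)^k]$ are positive semi-definite. Hence $A'/b\preceq A\preceq bA'$ and $v_i\le bv_i'$. Inequality (9) for $K'$ now gives

$$\sum_iv_i^2c_i^2\le b^3(2+\rho)\,c^TAc\qquad\text{for all }c. \tag{15}$$

As in Theorem 3.1, this proves (7) for $K$ with an extra factor $b^3$.

Now let $\alpha=A^{-1}e_j$, $\alpha'=A'^{-1}e_j$ and $c=\alpha'-\alpha$. Then $Ac=(G-G')\alpha'$. By (14) and the Cauchy–Schwarz inequality,

$$c^TAc=\sum_k(a_k-a_k')\,c^TU_k\alpha'\le\big(b\cdot c^TGc\cdot\alpha'^TM'\alpha'\big)^{1/2}.$$

Using $G\preceq A$ and (8) for $K'$, we get $c^TAc\le2b/(1+\rho)$. So (15) gives $\sum_iv_i^2c_i^2\le4b^4$.

In addition, (6) for $K'$ gives $\sum_{i\ne j}v_i^2\alpha_i'^2\le2b^2$. Therefore

$$\sum_iW_{ij}^2=\sum_{i\ne j}v_i^2(\alpha_i'-c_i)^2\le12b^4.$$

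The risk bound follows as in Theorem 4.1. □

Consider an infinitely wide fully connected ReLU network with $l\ge1$ hidden layers, Gaussian weights, and Gaussian biases of variance $\beta^2>0$. With variance-preserving scaling of the weights, its neural tangent kernel $N_l$ on the sphere is given by the following recursion (Jacot et al., 2018). Put

$$k_0(t)=1-\frac{\arccos t}{\pi},\qquad k_1(t)=t\,k_0(t)+\frac{\sqrt{1-t^2}}{\pi},\qquad q_l=1+(l+1)\beta^2.$$

Start from $N_0=q_0t_0=u+\beta^2$, and set

$$q_lt_l=q_{l-1}k_1(t_{l-1})+\beta^2,\qquad N_l=q_lt_l+N_{l-1}k_0(t_{l-1}). \tag{16}$$

Appendix E verifies the hypotheses of Theorem 6.1 for $N_l$. This gives the following result.

**Corollary 6.1** *For the kernel $N_l$ on the unit sphere, with $l\ge1$ and $\beta>0$, the conclusions of Theorems 6.1 and 5.1 hold with a constant $B$ depending only on $l$ and $\beta$. In particular, if $p_*\in H$, then for every dimension and every input distribution,*

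$$Q(0,n)\le(1+B)Q_*+\frac{B\|p_*\|^2}{n+1}.$$

### 6.2 Smoother kernels

The roughness of the kernel at the diagonal is essential.

**Proposition 6.1** *Let $K(x,x')=\phi(|x-x'|)$ be strictly positive definite on the line, with $\phi(0)=1$. Suppose $1-\phi(r)=o(r)$ as $r\to0$, and $\phi'(r_0)\ne0$ for some $r_0>0$. Then there is a distribution with bounded inputs, $y\in\{\pm1\}$ and $p_*=0$, such that $Q(0,n)=\infty$ for every $n\ge2$.*

*Proof.* When we interpolate at $0$ and $\epsilon$, the label at $\epsilon$ enters the prediction at $r_0$ with weight

$$w(\epsilon)=\frac{\phi(r_0-\epsilon)-\phi(\epsilon)\phi(r_0)}{1-\phi(\epsilon)^2}.$$

The numerator is $-\phi'(r_0)\epsilon+o(\epsilon)$ and the denominator is $o(\epsilon)$. So we can choose distinct $\epsilon_k\in(0,r_0)$, $k\ge1$, with $w(\epsilon_k)^2\ge2^k$.

Give mass $1/3$ to each of $0$ and $r_0$, and mass $2^{-k}/3$ to $\epsilon_k$. Let the labels be independent random signs. With probability $3^{-n-1}2^{-k}$, the first training input is $\epsilon_k$, the others are $0$, and the test input is $r_0$. Conditionally on this event, the expected squared error is at least $w(\epsilon_k)^2$. The sum over $k$ diverges. □

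Together with Theorem 4.1, this settles two standard families. A distribution-free bound of the form (1) holds for $\exp(-r^a)$, $0<a\le2$, exactly when $a\le1$. It holds for a Matérn kernel exactly when the smoothness is at most $1/2$.

## 7 Summary

For kernels of Laplace type, the total squared influence of a label on the leave-one-out predictions is at most 2, with or without regularization. When the regression function belongs to the RKHS, interpolation therefore has expected squared error at most three times the Bayes error plus a term of order $1/n$, for every input distribution and dimension. Under the same assumption, leave-one-out cross-validation is accurate for bounded Lipschitz losses. Both conclusions extend, with other constants, to ReLU neural tangent kernels with biases on the sphere.

Some questions remain. The influence constant 2 is sharp, but we have only located the best factor in (1) between 2 and 3. Our risk bounds need control of the interpolation norm of $p_*$, and we make no claim of tempered overfitting for arbitrary measurable regression functions. Finally, the maximum principle holds for all real-valued convex losses, while the risk bounds are proved only for least squares.

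## A Proof of Proposition 3.1

For $s>0$ we have the classical representation

$$e^{-sr}=\int_0^\infty e^{-zr^2}g_s(z)\,dz,\qquad g_s(z)=\frac{s\,e^{-s^2/(4z)}}{2\sqrt\pi\,z^{3/2}}.$$

Gaussian kernels are strictly positive definite on a Hilbert space, so $K$ is too. Also $K(x,x)=1$.

Since $g_s(z)/s$ decreases in $s$, we have $g_{s+t}\le g_s+g_t$. Therefore

$$2\phi(r)-\phi(r)^2=\iint\big(e^{-sr}+e^{-tr}-e^{-(s+t)r}\big)\,\nu(ds)\,\nu(dt)$$

is a non-negative mixture of Gaussian kernels. It is thus positive semi-definite. □

## B Proof of Lemma 3.1

(i) Replace $A_{ik}$ by $A_{ik}/\sqrt{v_iv_k}$ and $c_i$ by $v_ic_i$. This reduces the claim to the case in which $A^{-1}$ has unit diagonal.

Let $D=\mathrm{diag}(c)$. Let $d_{ab}$ be its entries in an orthonormal eigenbasis of $A$, with eigenvalues $\mu_a>0$. Then

$$c^T(A\circ A)c=\mathrm{tr}(ADAD)=\sum_{a,b}\mu_a\mu_bd_{ab}^2.$$

Since $|c|^2=\mathrm{tr}(D^2)=\mathrm{tr}(A^{-1}D^2)$, we also have

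$$|c|^2=\sum_{a,b}d_{ab}^2=\sum_{a,b}\frac{d_{ab}^2}{\mu_a}=\sum_{a,b}\frac{d_{ab}^2}{\mu_b}.$$

The arithmetic-geometric mean inequality gives $\mu_a\mu_b+1/\mu_a+1/\mu_b\ge3$. Multiplying by $d_{ab}^2$ and summing, we obtain $c^T(A\circ A)c+2|c|^2\ge3|c|^2$. This proves (i).

(ii) Choose vectors $\varphi_i$ with $\varphi_i^T\varphi_k=A_{ik}$, so that $|\varphi_j|=1$. Put

$$\ell=\sum_i\alpha_i\varphi_i,\qquad T=\sum_i\alpha_i\varphi_i\varphi_i^T,\qquad F=T-\varphi_j\ell^T-\ell\varphi_j^T.$$

From $A\alpha=e_j$ we get $\varphi_i^T\ell=\delta_{ij}$. Hence

$$T\ell=\alpha_j\varphi_j,\qquad|\ell|^2=\alpha^TA\alpha=\alpha_j.$$

Expanding the square gives

$$\begin{aligned}
\mathrm{tr}(F^2)&=\mathrm{tr}(T^2)-4\varphi_j^TT\ell+2|\ell|^2+2(\varphi_j^T\ell)^2\\
&=\alpha^T(A\circ A)\alpha-2\alpha_j+2\\
&=2-\alpha^T(2A-A\circ A)\alpha.
\end{aligned}$$

Let $P=I-\varphi_j\varphi_j^T$, which is an orthogonal projection. Since $P\varphi_j=0$,

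$$PFP=\sum_{i\ne j}\alpha_i(P\varphi_i)(P\varphi_i)^T.$$

The Gram matrix $\tilde A$ of the vectors $P\varphi_i$, $i\ne j$, is the Schur complement of $A_{jj}$ in $A$. Its inverse is $(A^{-1})_{-j,-j}$, so it has the same values $v_i$ as $A$. Applying (i) to $\tilde A$ gives

$$\sum_{i\ne j}v_i^2\alpha_i^2\le\alpha_{-j}^T(\tilde A\circ\tilde A)\alpha_{-j}=\mathrm{tr}\big((PFP)^2\big)\le\mathrm{tr}(F^2).$$

This proves (ii). □

## C Proof of Proposition 4.1

The norm of $H$ is equivalent to that of the Sobolev space $H^{(d+1)/2}(R^d)$ (Wendland, 2005, Chapter 10). Constants $C$ below do not depend on $n$, $k$ or the sample.

Let $\psi\ge0$ be smooth and compactly supported, with $\sum_{z\in\mathbb Z^d}\psi(x-z)=1$. For $k\ge0$, put

$$\psi_{k,z}(x)=\psi(2^kx-z),\qquad p_k=\sum_zp(2^{-k}z)\psi_{k,z}.$$

Let $q_0=p_0$ and $q_k=p_k-p_{k-1}$ for $k\ge1$. Boundedness and Hölder continuity of $p$ give $\sum_kq_k=p$ uniformly. They also give

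$$|\partial^\gamma q_k|\le C2^{k(|\gamma|-\theta)}$$

for multi-indices with $|\gamma|\le d+1$.

Let $\chi_k$ be the sum of those $\psi_{k,z}$ whose support contains a sample point, and let $n_k\le Cn$ be their number. The function $g_k=q_k\chi_k$ agrees with $q_k$ on the sample and obeys the same derivative bounds. Its support has volume at most $Cn_k2^{-kd}$. The Cauchy–Schwarz inequality in the Fourier domain gives

$$\|g_k\|^2\le C\|g_k\|_{L_2}\|g_k\|_{H^{d+1}}\le Cn_k2^{k(1-2\theta)}.$$

Since $\theta>1/2$, the series $\sum_kg_k$ converges in $H$, and its sum agrees with $p$ on the sample. By Minkowski's inequality,

$$\left(\frac{E\|p(X_n)\|^2}{n}\right)^{1/2}\le C\sum_k2^{k(1/2-\theta)}\left(\frac{En_k}{n}\right)^{1/2}.$$

For fixed $k$, dominated convergence gives

$$\frac{En_k}{n}\le\sum_z\min\big(1/n,\;P(x\in\mathrm{supp}\,\psi_{k,z})\big)\to0.$$

A second application of dominated convergence, to the sum over $k$, completes the proof. □

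## D Proof of Lemma 4.1

Let $A=G+\rho I$, $\alpha=A^{-1}e_j$ and $h=h_j=1-\rho\alpha_j>0$. The function $\sum_i\alpha_iK(x_i,\cdot)$ takes the value $h$ at $x_j$. At $x_i$, $i\ne j$, it takes the value $S_{ij}=-\rho\alpha_i$. Theorem 3.2 and the inequality $S^2\preceq S$ give

$$|S_{ij}|\le\sqrt2\,h,\qquad\sum_{i\ne j}S_{ij}^2\le h-h^2. \tag{17}$$

Remove the ridge at $j$ by setting $A'=A-\rho e_je_j^T$. This matrix is positive definite and has $A'_{jj}=1$. It also satisfies

$$2A'-A'\circ A'\succeq-\rho^2(I-e_je_j^T).$$

The Sherman–Morrison formula gives $A'^{-1}=A^{-1}+\rho\alpha\alpha^T/h$, so $A'^{-1}e_j=\alpha/h$. Put $z_i=|\alpha_i|/(A'^{-1})_{ii}$. Lemma 3.1(ii) and (17) yield

$$\sum_{i\ne j}z_i^2\le2h^2+\rho^2\sum_{i\ne j}\alpha_i^2\le h(1+h).$$

For $i\ne j$, equations (5), (6) and (17) give

$$|W_{ij}|=z_i\,\frac{(A'^{-1})_{ii}}{(A^{-1})_{ii}}=z_i\left(1+\frac{|S_{ij}|\,|W_{ij}|}{h}\right)\le3z_i.$$

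Hence $\sum_iW_{ij}^2\le9h(1+h)$. This is at most $11h$ when $h\le2/11$. When $h>2/11$, the claim follows from (6). □

## E Taylor coefficients of the neural tangent kernel

We use singularity analysis, as Chen and Xu (2021) did for networks whose biases are initialized at zero.

The functions $k_0$ and $k_1$ have non-negative Taylor coefficients that sum to one, with positive constant and linear terms. By (16), the same is true of each $t_l$ as a function of $u$. Hence $|t_l(u)|<1$ on the closed unit disk except at $u=1$. By induction, $t_l$ and $N_l$ are analytic at every point of that disk other than $1$.

The series for $k_0$ contains every odd power with a positive coefficient. So all coefficients of $k_0(t_{l-1})$ are positive. Since $N_{l-1}(0)>0$, all coefficients of $N_l$ are positive for $l\ge1$.

Near $t=1$, both $k_0$ and $k_1$ are analytic functions of $\xi=\sqrt{1-t}$, with

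$$k_0=1-\frac{\sqrt2}{\pi}\xi+O(\xi^3),\qquad k_1=1-\xi^2+O(\xi^3).$$

Let $s=\sqrt{1-u}$. We have $1-t_0=s^2/q_0$ and

$$1-t_l=\frac{q_{l-1}}{q_l}\big(1-k_1(t_{l-1})\big).$$

By induction, $1-t_l=s^2\omega_l(s)$, where $\omega_l$ is analytic near zero and $\omega_l(0)>0$. It follows that $N_l$ is analytic in $s$ near zero, with

$$N_l=N_l(1)-b_ls+b_l's^2+O(s^3).$$

Here $b_0=0$, and for $l\ge1$,

$$b_l=b_{l-1}+\frac{\sqrt{2\omega_{l-1}(0)}}{\pi}N_{l-1}(1)>0.$$

Thus $N_l$ is analytic in a disk of radius greater than one, slit along $[1,\infty)$. For such a function, a remainder $O(|1-u|^{3/2})$ at $u=1$ contributes $O(k^{-5/2})$ to the $k$-th Taylor coefficient (Flajolet and Sedgewick, 2009, Theorem VI.3). Expanding $\sqrt{1-u}$ by the binomial series, we conclude that

$$a_k=\frac{b_l}{2\sqrt\pi}k^{-3/2}+O(k^{-5/2}).$$

This implies (13). □
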